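\documentclass[10pt, reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{P}}
\newcommand{\Fb}{\overline{F}}

\begin{document}

\title[Moving averages of growing order]
{Sharp bounds on the order in the joint functional convergence of partial sums and maxima for heavy-tailed moving averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Partial sums and maxima of a finite order moving average with regularly varying innovations of index $\alpha\in(0,2)$ are known to converge jointly in the weak $M_2$ topology, under standard centering and dependence conditions, if the partial sums of the coefficients stay between zero and their total. We determine how fast the order $q_n$ may grow with the sample size if this is to hold for all such coefficients. For i.i.d.~innovations with Pareto-type tails the exact condition is $q_n=o(n)$ for $\alpha<1$, $q_n=o(n/\log\log n)$ for $\alpha=1$, and $q_n=o(n/(\log n)^{\alpha-1})$ for $\alpha>1$. Over all strongly mixing innovations with a given symmetric Pareto-type law, condition $D'$ and negligible small jumps, the last two bounds become $o(n/\log^2n)$ and $o(n^{1/(2\alpha-1)})$. For i.i.d.~innovations with $\alpha\ge1$ and a coin-tossing filter of critical order, the graph of the partial sum process converges to a stable L\'evy path thickened by a band of explicit width.
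\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

A moving average spreads each large innovation over several observations. Avram and Taqqu~\cite{AvTa92} showed that, for regularly varying innovations with index $\alpha\in(0,2)$, this prevents convergence of the partial sum process in the Skorokhod $J_1$ topology. They conjectured that $M_2$ convergence survives when the partial sums of the coefficients stay between zero and their total, and Basrak and Krizmani\'c~\cite{BaKr14} proved the conjecture. Krizmani\'c extended the result to sums and maxima jointly~\cite{Kr18}, to random coefficients~\cite{Kr19} and to weakly dependent innovations~\cite{Kr20}, and combined the three extensions in~\cite{Kr22}. Other modes of convergence are studied by Balan et al.~\cite{BJL16}, and recent work treats self-normalized sums~\cite{Kr26a} and non-stationary innovations~\cite{Kr26b}.

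In these results the filter does not change with the sample size. Yet the finite order theorem of~\cite{Kr22} (Theorem 4.1 there) restricts the values of the coefficients only through their partial sums, and this restriction makes sense for any order. We ask for which orders the theorem holds uniformly over all such filters. The answer turns out to separate i.i.d.~innovations from weakly dependent ones, although the two have the same limits for every fixed order.

Throughout, $(Z_i)_{i\in\mathbb Z}$ is strictly stationary, the tail $\Fb(x)=\Pr(|Z_1|>x)$ is regularly varying with index $-\alpha$, $\alpha\in(0,2)$, and
\begin{equation}\label{e:standing}
\lim_{x\to\infty}\frac{\Pr(Z_1>x)}{\Fb(x)}=p,\qquad \E Z_1=0\ \text{ if }\alpha>1,\qquad Z_1\text{ is symmetric if }\alpha=1.
\end{equation}
Choose $a_n$ with $n\Fb(a_n)\to1$ and, suppressing the dependence on $n$, write
$$\xi_i=Z_i/a_n,\qquad \xi_i^{\le u}=\xi_i1_{\{|\xi_i|\le u\}},\qquad G_n(x)=\Pr(|\xi_1|>x).$$
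The dependence assumptions of~\cite{Kr22}, which hold for i.i.d.~sequences, are the following.

\begin{cond}\label{c:W}
The sequence $(Z_i)$ is strongly mixing and satisfies condition $D'$ of Davis~\cite{Da83},
\begin{equation}\label{e:D}
\lim_{k\to\infty}\limsup_{n\to\infty}\ n\sum_{i=1}^{\floor{n/k}}\Pr(|\xi_0|>x,\ |\xi_i|>x)=0,\qquad x>0.
\end{equation}
If $\alpha\ge1$, its small jumps are negligible:
\begin{equation}\label{e:small}
\lim_{u\downarrow0}\limsup_{n\to\infty}\Pr\Big(\max_{k\le n}\Big|\sum_{i=1}^k(\xi_i^{\le u}-\E\xi_i^{\le u})\Big|>\epsilon\Big)=0,\qquad\epsilon>0.
\end{equation}
\end{cond}

For $t\in[0,1]$ put $S_n(t)=\sum_{i=1}^{\floor{nt}}\xi_i$, $M_n^{(1)}(t)=\bigvee_{i=1}^{\floor{nt}}\xi_i^+$ and $M_n^{(2)}(t)=\bigvee_{i=1}^{\floor{nt}}\xi_i^-$, an empty maximum being $0$. Under Condition~\ref{c:W},
\begin{equation}\label{e:innov}
(S_n,M_n^{(1)},M_n^{(2)})\dto(V,M^{(1)},M^{(2)})
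\end{equation}
in the product $M_1$ topology; see the proof of Proposition 3.4 in~\cite{Kr22}. Here $V$ is an $\alpha$--stable L\'evy process, $M^{(1)}$ and $M^{(2)}$ are extremal processes, and their joint law depends only on $\alpha$ and $p$.

Let $\mathcal A_q$ be the set of vectors $(C_0,\ldots,C_q)$ whose partial sums $s_j=C_0+\cdots+C_j$ satisfy
$$0\le s_j\le1\quad(0\le j\le q),\qquad s_q=1.$$
This is the condition of~\cite{Kr22} with the total normalized to one. It implies $|C_j|\le1$, and appending zeros embeds $\mathcal A_q$ in $\mathcal A_{q+1}$. Let $q=q_n\ge2$ be integers, and for each $n$ let $C=(C_0,\ldots,C_q)$ be a random element of $\mathcal A_{q_n}$, independent of $(Z_i)$. Put $C_\pm=\max_j(\pm C_j\vee0)$ and
$$X_i=\sum_{j=0}^qC_jZ_{i-j},\qquad V_n(t)=\frac1{a_n}\sum_{i=1}^{\floor{nt}}X_i,\qquad M_n(t)=\frac1{a_n}\bigvee_{i=1}^{\floor{nt}\vee1}X_i.$$
We call $(q_n)$ \emph{admissible} for $(Z_i)$ if, for every such choice of coefficients with $(C_+,C_-)\dto(C^{(1)},C^{(2)})$,
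\begin{equation}\label{e:main}
(V_n,M_n)\dto(V,\ C^{(1)}M^{(1)}\vee C^{(2)}M^{(2)})
\end{equation}
in the weak $M_2$ topology, with $(C^{(1)},C^{(2)})$ independent of $(V,M^{(1)},M^{(2)})$.

Admissibility is governed by the quantities
\begin{equation}\label{e:AB}
A_n=q_n\int_{1/\log n}^1G_n(x)\,dx,\qquad B_n=\int_0^1\min\{q_n,\sqrt{nq_n}\,G_n(x)\}\,dx.
\end{equation}
For i.i.d.~innovations, $(q_n)$ is admissible if and only if $A_n\to0$ (Theorem~\ref{t:iid}). Under Condition~\ref{c:W} it is admissible if $B_n\to0$. For every symmetric marginal law and every $(q_n)$ with $B_n\not\to0$ we construct a counterexample that satisfies Condition~\ref{c:W} (Theorem~\ref{t:dep}). For Pareto-type tails, $\Fb(x)\sim cx^{-\alpha}$, the two criteria give these bounds on $q_n$:
$$\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
 &0<\alpha<1&\alpha=1&1<\alpha<2\\ \hline
A_n\to0&o(n)&o(n/\log\log n)&o(n/(\log n)^{\alpha-1})\\
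B_n\to0&o(n)&o(n/\log^2n)&o(n^{1/(2\alpha-1)})
\end{array}$$
We also show what replaces (\ref{e:main}) at the i.i.d.~threshold. If $\alpha\ge1$, $A_n\to A\in(0,\infty)$ and the $s_j$ are fair coin tosses, the graph of $V_n$ fills a band of deterministic half-width $w$ around the graph of $V$, and the maxima are shifted by $2^{1/\alpha}w$. We compute $w$ and show that, for symmetric innovations, no filter of the same order has an asymptotically larger $M_2$ error in the sums (Theorem~\ref{t:crit}).

We know of no earlier result on (\ref{e:main}) for growing orders. The proofs in~\cite{BaKr14,Kr22} exclude pairs of innovations of size $a_n/q$ within distance $q$ of each other. Even for i.i.d.~innovations with Pareto-type tails, this requires $q=o(n^{1/(2\alpha+1)})$.

Several ingredients have antecedents elsewhere. The factors $(\log n)^{1-1/\alpha}$ and $\log\log n$ behind the first row of the table occur in the lower bounds for stable processes of Marcus and Pisier~\cite{MaPi84} and Talagrand~\cite{Ta88}. The maximum of a heavy-tailed periodogram also changes its behavior at $\alpha=1$ (Mikosch et al.~\cite{MRS00}). The closest phenomenon known to us is in continuous time: Kwapie\'n et al.~\cite{KMR06} showed that the convolution of a continuous kernel with a symmetric L\'evy process of infinite variation can be unbounded. Our computation of $w$ follows the pattern of the Erd\H os--R\'enyi law~\cite{ErRe70}, applied to the coefficients given the innovations. Markov chains with rare long excursions are a standard source of counterexamples under mixing; see Doukhan et al.~\cite{DMR94}.

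Section~\ref{S:top} contains two facts about the $M_2$ topology, and Section~\ref{S:trunc} reduces (\ref{e:main}) to an estimate for truncated innovations. Section~\ref{S:crit} treats the critical order. The two criteria are proved in Sections~\ref{S:iid} and~\ref{S:dep}.

\section{The Skorokhod $M_2$ topology}\label{S:top}

The completed graph $\Gamma_x$ of a real c\`adl\`ag function $x$ on $[0,1]$ is the compact set of points $(t,z)$ with $z$ between $x(t-)$ and $x(t)$, where $x(0-)=x(0)$. The metric $d_{M_2}(x,y)$ is the Hausdorff distance between $\Gamma_x$ and $\Gamma_y$ in the maximum norm. The weak $M_2$ topology on pairs of functions is the product topology; see Whitt~\cite{Wh02}, Sections 12.10--12.11. We write $\Gamma_x^w=\Gamma_x+\{0\}\times[-w,w]$ for the thickened graph.

\begin{lem}\label{l:step}
Let $x(t)=x_{\floor{nt}}$ and $y(t)=y_{\floor{nt}}$. Suppose that each $x_k$ is within $\epsilon$ of the convex hull of $\{y_l:|l-k|\le q+1,\ 0\le l\le n\}$, and the same with $x$ and $y$ interchanged. Then $d_{M_2}(x,y)\le\epsilon+(q+3)/n$.
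\end{lem}

\begin{proof}
If $(t,z)\in\Gamma_x$ and $k=\floor{nt}$, then $z$ lies between $x_{(k-1)\vee0}$ and $x_k$. So $z$ is within $\epsilon$ of the convex hull of the $y_l$ with $k-q-2\le l\le k+q+1$. Every height in this hull is attained by $\Gamma_y$ at a time within $(q+3)/n$ of $t$. The other direction is symmetric.
\end{proof}

All our counterexamples use the next criterion.

\begin{lem}\label{l:fail}
For every $a>0$ there is $\tau=\tau(a)\in(0,1)$, depending only on $a$, $\alpha$ and $p$, such that if $\limsup_n\Pr(M_n(\tau)\ge a)>1/4$, then $(\ref{e:main})$ fails in each coordinate.
\end{lem}

\begin{proof}
The set $H=\{x:\sup_{t\le\tau}|x(t)|\ge a/2\}$ is $M_2$ closed, since completed graphs are compact. The processes $V$ and $M^{(1)}\vee M^{(2)}$ are right continuous and start at zero, so for small $\tau$ each lies in $H$ with probability less than $1/4$. As $C^{(1)},C^{(2)}\in[0,1]$, the same holds for both coordinates of the limit in (\ref{e:main}). If $n\tau\ge1$ and $M_n(\tau)\ge a$, then $M_n\in H$. Also $V_n\in H$, because $V_n$ has a jump of size at least $a$ in $[0,\tau]$. The portmanteau theorem completes the proof.
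\end{proof}

\section{Regular variation and truncated innovations}\label{S:trunc}

Write $\ell=\log n$ and fix $\beta\in(\alpha,2)$, with $\beta<1$ if $\alpha<1$. The letter $K$ denotes constants that do not depend on $n$ or on the truncation level $u\in(0,1]$. Potter's bounds, Karamata's theorem (see~\cite{BGT87}, Section 1.5) and (\ref{e:standing}) give, whenever $a_nx\ge1$,
\begin{gather}
G_n(xy)\le Ky^{-\beta}G_n(x),\qquad 0<y\le1,\label{e:potter}\\
\E(\xi_1^{\le x})^2\le Kx^2G_n(x),\qquad|\E\xi_1^{\le x}|\le KxG_n(x).\label{e:kar}
\end{gather}
Also $nG_n(x)\to x^{-\alpha}$, and $a_n$ grows faster than every power of $\ell$. We call random variables $\Delta_n(u)$ \emph{negligible} if $\lim_{u\downarrow0}\limsup_n\Pr(|\Delta_n(u)|>\epsilon)=0$ for every $\epsilon>0$.

Put $x_k=V_n(k/n)$, $y_k=S_n(k/n)$ and $R_k=\sum_{j=0}^q(1-s_j)\xi_{k-j}$. Comparing coefficients gives $X_k/a_n=\xi_k-R_k+R_{k-1}$, and therefore
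\begin{equation}\label{e:cob}
x_k=y_k-R_k+R_0.
\end{equation}
For $b\in[-1,1]^{q+1}$ define
$$T^u(b)=\max_{0\le k\le n}\Big|\sum_{j=0}^qb_j\xi_{k-j}^{\le u}\Big|.$$
We use this for the collection $\mathcal B$ consisting of $C$, of $\bar s=(1-s_j)_j$, and of $e_l=(1_{\{j\le l\}})_j$ for $0\le l\le q$. It has at most $q+3$ elements. Put $\Omega^u=\max_lT^u(e_l)$ and $\widetilde M_n=C_+M_n^{(1)}\vee C_-M_n^{(2)}$.

Call an index $i$ \emph{large} if $|\xi_i|>u$. Let $E_n(u)$ be the event that all large indices in $[-q,n]$ lie in $[2,n-q]$ and are more than $q$ apart. If $q=o(n)$ and (\ref{e:D}) holds, then
\begin{equation}\label{e:En}
\Pr(E_n(u)^c)\le(2q+2)G_n(u)+n\sum_{i=1}^q\Pr(|\xi_0|>u,\ |\xi_i|>u)\to0.
\end{equation}

\begin{lem}\label{l:path}
On $E_n(u)$, the hypothesis of Lemma~\ref{l:step} holds for $(V_n,S_n)$ with $\epsilon_1=T^u(\bar s)+|R_0|+\Omega^u$, and for $(M_n,\widetilde M_n)$ with $\epsilon_2=T^u(C)+u$.
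\end{lem}

\begin{proof}
If $[k-q,k]$ contains no large index, then $|x_k-y_k|\le\epsilon_1$ by (\ref{e:cob}). Otherwise it contains exactly one, say $i$, and $|y_k-y_i|\le\Omega^u$, $|y_{i+q}-y_k|\le\Omega^u$. By (\ref{e:cob}), $x_k$ is within $\epsilon_1$ of $y_i-(1-s_{k-i})\xi_i$, which lies between $y_{i-1}$ and $y_i$. Since $s_q=1$, relation (\ref{e:cob}) also gives $|x_{i+q}-y_k|\le\epsilon_1$. This proves the first claim.

Let $m_k=M_n(k/n)$ and $\widetilde m_k=\widetilde M_n(k/n)$. In the two cases above, $X_k/a_n$ is within $T^u(C)$ of $0$ and of $C_{k-i}\xi_i$, respectively, and $k=1$ falls under the first case. Hence $-\epsilon_2\le m_k\le\widetilde m_k+\epsilon_2$. If $\widetilde m_k>u$, then $\widetilde m_k=C_j\xi_i$ for some $j$ and some large $i\le k$, and $X_{i+j}/a_n\ge\widetilde m_k-T^u(C)$. If $\widetilde m_k\le u$, we use $m_k\ge-T^u(C)$. In both cases $\widetilde m_k\le m_{(k+q)\wedge n}+\epsilon_2$. Thus
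$$m_k-\epsilon_2\le\widetilde m_k\le m_{(k+q)\wedge n}+\epsilon_2,\qquad\widetilde m_{(k-q)\vee0}-\epsilon_2\le m_k\le\widetilde m_k+\epsilon_2,$$
which proves the second claim.
\end{proof}

\begin{prop}\label{p:red}
Assume Condition~\ref{c:W}, $q=o(n)$ and $(C_+,C_-)\dto(C^{(1)},C^{(2)})$. If $\max_{b\in\mathcal B}T^u(b)$ is negligible, then $(\ref{e:main})$ holds.
\end{prop}

\begin{proof}
On $E_n(u)$ we have $|R_0|\le T^u(\bar s)$. So (\ref{e:En}) and Lemmas~\ref{l:step} and~\ref{l:path} give $d_{M_2}(V_n,S_n)\pto0$ and $d_{M_2}(M_n,\widetilde M_n)\pto0$. The map $(c,c',f,g)\mapsto cf\vee c'g$ is $M_1$ continuous for $c,c'\ge0$ and nondecreasing $f,g$. By (\ref{e:innov}) and independence, $(S_n,\widetilde M_n)$ therefore converges to the limit in (\ref{e:main}). Now apply Slutsky's theorem.
\end{proof}

\begin{lem}\label{l:kolm}
Let $(Z_i)$ be i.i.d.~and $q=o(n)$.
\begin{itemize}
\item[(i)] Let $Y_i=f_n(\xi_i^{\le u},\xi_{i-1}^{\le u})$, where $|f_n(x,y)|\le K(|x|+|y|)$. Then the maximum of $|\sum_{i\in J}(Y_i-\E Y_i)|$ over all intervals $J\subseteq[-n,n]$ is negligible.
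\item[(ii)] $\Omega^u$ is negligible, $R_0\pto0$, and $\max_{m\le q+1}|\xi_1+\cdots+\xi_m|\pto0$.
\end{itemize}
\end{lem}

\begin{proof}
By (\ref{e:kar}), $\limsup_nn\E Y_1^2\le Ku^{2-\alpha}$. Kolmogorov's inequality, applied separately to even and odd $i$, gives (i). Since $q|\E\xi_1^{\le u}|\to0$, part (i) shows that $\Omega^u$ is negligible. The last two claims follow by truncating at $1$ and using Kolmogorov's inequality given the coefficients, because $qG_n(1)$, $q|\E\xi_1^{\le1}|$ and $q\E(\xi_1^{\le1})^2$ all tend to zero.
\end{proof}

\section{Moving averages of critical order}\label{S:crit}

The \emph{coin-tossing filter} is defined by $s_j=(1+\eta_j)/2$ for $0\le j<q$, where the $\eta_j$ are independent symmetric signs, independent of $(Z_i)$. It is a uniformly chosen extreme point of $\mathcal A_q$.

\begin{thm}\label{t:crit}
Let $(Z_i)$ be i.i.d.~and regularly varying with index $\alpha\in[1,2)$, and let $(\ref{e:standing})$ hold. Suppose $A_n\to A\in(0,\infty)$, and put
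$$w=\frac\alpha2(\alpha-1)^{(1-\alpha)/\alpha}(\kappa A)^{1/\alpha},\qquad\kappa=\int_0^\infty\frac{x^{1-\alpha}}{\cosh^2x}\,dx,$$
which means $w=A/2$ for $\alpha=1$.
\begin{itemize}
\item[(i)] For the coin-tossing filter and $0\le t_1<t_2\le1$,
$$\sup_{[t_1,t_2]}V_n-\sup_{[t_1,t_2]}S_n\pto w,\qquad\inf_{[t_1,t_2]}V_n-\inf_{[t_1,t_2]}S_n\pto-w.$$
Moreover $d_{M_2}(V_n,S_n)\pto w$, and $\Gamma_{V_n}\dto\Gamma_V^w$ in the Hausdorff metric.
\item[(ii)] For the coin-tossing filter and $t\in(0,1]$,
$$M_n(t)-\max_{1\le i\le nt}|\xi_i|\pto2^{1/\alpha}w.$$
\item[(iii)] If $Z_1$ is symmetric, then $d_{M_2}(V_n,S_n)\le w+o_P(1)$ for every choice of coefficients in $\mathcal A_{q_n}$ independent of $(Z_i)$.
\end{itemize}
\end{thm}

We first prove two lemmas under the assumptions of the theorem. Let $\varphi=\log\cosh$, so that $0\le\varphi(x)\le|x|\wedge x^2$. Put $h=\ell^{-2}$ and $\Lambda(\theta)=\kappa A\theta^\alpha$. An elementary minimization gives
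\begin{equation}\label{e:zd}
z_d:=\inf_{\theta>0}\frac{1+d\Lambda(\theta)}\theta=2d^{1/\alpha}w,\qquad d=1,2.
\end{equation}

\begin{lem}\label{l:mean}
We have $q=o(n)$, $q=n^{1-o(1)}$ and
\begin{equation}\label{e:h}
qG_n(h)=o(\ell^3),\qquad q|\E\xi_1^{\le h}|=o(\ell),\qquad q\E(\xi_1^{\le h})^2=o(1/\ell).
\end{equation}
For fixed $\theta>0$ and $u\in(0,1]$,
\begin{equation}\label{e:mean}
\frac q\ell\E\varphi(\theta\ell\xi_1^{\le u})\to\Lambda(\theta),
\end{equation}
and the same holds with $\xi_1^{\le u}-\xi_1^{\le h}$ in place of $\xi_1^{\le u}$.
\end{lem}

\begin{proof}
The quantity $nA_n/q=\int_{1/\ell}^1nG_n(x)\,dx$ tends to infinity by Fatou's lemma, and is at most $K\ell$ by (\ref{e:potter}). This proves the claims about $q$.

Let $g_n(y)=(q/\ell)G_n(y/\ell)$. Then $A_n=\int_1^\ell g_n(y)\,dy$ and $g_n(y)/g_n(1)\to y^{-\alpha}$. The ratio $A_n/g_n(1)$ tends to $1/(\alpha-1)$ if $\alpha>1$, by Potter's bounds, and to infinity if $\alpha=1$, by Fatou's lemma. In both cases
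$$g_n(y)\to(\alpha-1)Ay^{-\alpha},\qquad g_n(y)\le K(1\vee y^{-\beta}).$$
In particular $qG_n(h)=\ell g_n(1/\ell)\le K\ell^{1+\beta}$, and (\ref{e:h}) follows from (\ref{e:kar}).

Integrating by parts and using $qG_n(u)\to0$, we can write the left side of (\ref{e:mean}), up to $o(1)$, as
$$\theta\int_0^\ell\tanh(\theta y)g_n(y)\,dy=\theta A_n+\theta\int_0^\ell\big(\tanh(\theta y)-1_{\{y>1\}}\big)g_n(y)\,dy.$$
Dominated convergence applies to the last integral. For $\alpha=1$ the limit is $\theta A=\Lambda(\theta)$. For $\alpha>1$ it is $\theta(\alpha-1)A\int_0^\infty\tanh(\theta y)y^{-\alpha}\,dy$, which equals $\Lambda(\theta)$ by another integration by parts. Finally, the values $|\xi_1|\le h$ contribute at most $\theta^2\ell q\E(\xi_1^{\le h})^2\to0$.
\end{proof}

For any filter put $\eta_j=2s_j-1\in[-1,1]$ and $U_k=\sum_{j=0}^{q-1}\eta_j\xi_{k-j}$. Then
\begin{equation}\label{e:U}
2R_k=\sum_{j=0}^{q-1}\xi_{k-j}-U_k,\qquad\frac{2X_k}{a_n}=\xi_k+\xi_{k-q}+U_k-U_{k-1}.
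\end{equation}
The next lemma shows that, within a short stretch of time, some shift of the coin-tossing filter lines up with the signs of the moderately large innovations.

\begin{lem}\label{l:lower}
Let $N=\floor{q/\ell^3}$, $\sigma\in\{-1,1\}$ and $\epsilon>0$. For the coin-tossing filter, each of the following events has probability tending to one:
\begin{itemize}
\item[(a)] $\sigma U_k>z_1-\epsilon$ for some $1\le k\le N$;
\item[(b)] $C_k=\sigma$ and $2\sum_{j\ne k}C_j\xi_{k-j}>z_2-\epsilon$ for some $1\le k\le N$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\mathcal G$ be generated by the variables $\xi_i-\xi_i^{\le h}$, and let $I=\{i\in[1-q,N]:|\xi_i|>h\}$. By Lemma~\ref{l:mean}, $\E|I|=o(\ell^3)$, $NG_n(h)\to0$ and $qG_n(h)^2\to0$. So with probability tending to one, $|I|\le\ell^3$, $I\subseteq[N-q+1,-2]$, and $I$ contains no two consecutive integers. We work on this $\mathcal G$--measurable event.

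Put $d=1$ in case (a) and $d=2$ in case (b). The contribution of $I$ to the sum in question is, respectively,
$$W_k=\sigma\sum_{i\in I}\eta_{k-i}\xi_i\qquad\text{and}\qquad W_k=\sum_{i\in I}(\eta_{k-i}-\eta_{k-i-1})\xi_i.$$
No sign occurs twice in $W_k$, so
$$\psi_n(\theta):=\frac1\ell\log\E(e^{\theta\ell W_k}\mid\mathcal G)=\frac d\ell\sum_{i\in I}\varphi(\theta\ell\xi_i).$$
With probability tending to one, $|\xi_i|\le1$ for all $i\in I$. Since $q\E(\xi_1^{\le1})^2\to0$, we get $\sum_{i\in I}\xi_i^2\pto0$, and Lemma~\ref{l:mean} with Chebyshev's inequality gives $\psi_n(\theta)\pto d\Lambda(\theta)$ for every $\theta>0$. By convexity, $\psi_n'(\theta)\pto d\Lambda'(\theta)$ as well.

Choose $\theta>0$ such that
$$d\big(\theta\Lambda'(\theta)-\Lambda(\theta)\big)<1,\qquad d\Lambda'(\theta)>z_d-\epsilon/2.$$
For $\alpha=1$ every $\theta$ will do. For $\alpha>1$ take $\theta$ slightly below the minimizer in (\ref{e:zd}), at which the two left sides equal $1$ and $z_d$. Tilt the conditional law of the signs by the density $\exp\{\theta\ell W_k-\ell\psi_n(\theta)\}$. Under the tilted law the signs are independent, and $W_k$ has mean $\psi_n'(\theta)$ and variance at most $d\sum_{i\in I}\xi_i^2$. By Chebyshev's inequality, for fixed $\delta>0$ and with probability tending to one,
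$$\Pr\big(|W_k-\psi_n'(\theta)|<\delta\mid\mathcal G\big)\ge\tfrac12\exp\big\{-\ell\big(\theta\psi_n'(\theta)+\theta\delta-\psi_n(\theta)\big)\big\}.$$
Call $k$ successful if $W_k>z_d-\epsilon/2$ and, in case (b), also $C_k=\sigma$. The last requirement has probability $1/4$ and involves only $\eta_{k-1}$ and $\eta_k$, which do not occur in $W_k$. Taking $\delta$ small, we find $\gamma>0$ such that, with probability tending to one, the conditional probability of success is at least $n^{\gamma-1}$. This conditional probability does not depend on $k$.

Success of $k$ depends on the signs with indices in a translate $k+H$, where $H$ is $\mathcal G$--measurable and $|H|\le2\ell^3+2$. Each translate meets at most $|H|^2$ translates, itself included. We can therefore select at least $N/|H|^2\ge n^{1-o(1)}$ values of $k$ with disjoint translates. Their successes are conditionally independent, so a successful $k$ exists with probability tending to one.

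Take the first successful $k$. It is determined by $\mathcal G$ and the signs. The rest of the sum in (a) or (b) has the form $\sum_{i\notin I}b_i\xi_i$, with at most $q+1$ nonzero weights $|b_i|\le2$, also determined by $\mathcal G$ and the signs. Since $\sum_jC_j=1$, in both cases
$$\Big|\sum_{i\notin I}b_i\Big|\le\Big|\sum_{j=0}^{q-1}\eta_j\Big|+2\ell^3+4=O_P(\sqrt q).$$
Given $\mathcal G$ and the signs, these $\xi_i$ are i.i.d., with the law of $\xi_1$ conditioned on $|\xi_1|\le h$. By (\ref{e:h}), the remainder has conditional mean $o_P(\ell/\sqrt q)$ and conditional variance $o(1/\ell)$. It thus tends to zero in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:crit}]
\emph{Upper bounds.} Define $U_k^u$ as $U_k$, with $\xi_i^{\le u}$ in place of $\xi_i$. For the coin-tossing filter,
\begin{equation}\label{e:chern}
\Pr\Big(\max_{0\le k\le n}|U_k^u|>z\Bigm|(Z_i)\Big)\le2(n+1)\exp\Big\{-\theta z\ell+\max_{0\le k\le n}\sum_{j=0}^{q-1}\varphi(\theta\ell\xi_{k-j}^{\le u})\Big\}.
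\end{equation}
By (\ref{e:mean}) and Lemma~\ref{l:kolm}(i), the maximum on the right, divided by $\ell$, differs from $\Lambda(\theta)$ by a negligible term. For $z>z_1$ we can choose $\theta$ with $\theta z>1+\Lambda(\theta)$. Hence $(\max_k|U_k^u|-z_1)^+$ is negligible.

Apply the same argument to $U_k^u-U_{k-1}^u=\sum_j\eta_j(\xi_{k-j}^{\le u}-\xi_{k-j-1}^{\le u})$. The addition formula for $\cosh$ gives
$$\varphi(x-y)\le\varphi(x)+\varphi(y)-\tanh x\tanh y,$$
so $\E\varphi(Y-Y')\le2\E\varphi(Y)$ for bounded i.i.d.~$Y$ and $Y'$. Thus $2\Lambda$ replaces $\Lambda$, and $(\max_k|U_k^u-U_{k-1}^u|-z_2)^+$ is negligible. The identities (\ref{e:U}) also hold for truncated innovations, and $\Omega^u$ is negligible. Therefore
\begin{equation}\label{e:upper}
(T^u(\bar s)-w)^+\quad\text{and}\quad(T^u(C)-2^{1/\alpha}w)^+\quad\text{are negligible.}
\end{equation}
By Lemma~\ref{l:kolm}(ii), $(\epsilon_1-w)^+$ is negligible, and enlarging $[t_1,t_2]$ by $(q+1)/n$ at each end changes the extrema of $S_n$ by $o_P(1)$. Lemma~\ref{l:path} and (\ref{e:En}) now give
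$$\sup_{[t_1,t_2]}\sigma V_n\le\sup_{[t_1,t_2]}\sigma S_n+w+o_P(1),\qquad\sigma=\pm1.$$
On $E_n(u)$ we have $M_n(t)\le\max_{1\le i\le nt}|\xi_i|+T^u(C)$, which gives the upper bound in (ii).

For (iii), condition on the coefficients and on $(|Z_i|)$, and use the signs of the innovations instead. Since $|\eta_j|\le1$, the right side of (\ref{e:chern}) is again an upper bound. So $(\epsilon_1-w)^+$ is negligible for every filter, and (iii) follows from Lemmas~\ref{l:step} and~\ref{l:path}.

\emph{Lower bound in} (i). By (\ref{e:cob}) and (\ref{e:U}),
$$x_k=\tfrac12(y_k+y_{k-q})+\tfrac12U_k+R_0,\qquad k\ge q.$$
Fix $t\in(t_1,t_2)$. Lemma~\ref{l:lower}(a), applied to the innovations shifted by $\floor{nt}$, and Lemma~\ref{l:kolm}(ii) give
$$\sup_{[t_1,t_2]}\sigma V_n\ge\sigma S_n(t)+w-o_P(1).$$
We may take the maximum over $t$ in a finite set $F\subset(t_1,t_2)$. As $V$ has no fixed discontinuities, (\ref{e:innov}) gives
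$$\sup_{[t_1,t_2]}\sigma S_n-\max_F\sigma S_n\dto\sup_{[t_1,t_2]}\sigma V-\max_F\sigma V.$$
The right side tends to zero a.s.~as $F$ increases to a dense set. This proves the two limits in (i).

Now divide $[0,1]$ into $m$ closed intervals of equal length. Each point of a completed graph $\Gamma_x$ lies over one of these intervals $J$ at a height in $[\inf_Jx,\sup_Jx]$, and all these heights are attained over $J$. Hence the Hausdorff distance between $\Gamma_{V_n}$ and $\Gamma_{S_n}^w$ is at most $1/m+o_P(1)$ for every $m$. The map $x\mapsto\Gamma_x^w$ is $M_2$ continuous, so $\Gamma_{V_n}\dto\Gamma_V^w$. We also obtain $d_{M_2}(V_n,S_n)\le w+o_P(1)$, while $d_{M_2}(V_n,S_n)\ge\sup V_n-\sup S_n\pto w$.

\emph{Lower bound in} (ii). Let $F_i$ be the event that (b) of Lemma~\ref{l:lower} holds, for both values of $\sigma$, for the innovations shifted by $i$. This event does not involve $\xi_i$, so
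$$\Pr(F_i\text{ fails for some large }i\in[1,n])\le nG_n(u)\Pr(F_0^c)\to0.$$
With probability tending to one there is no large index in $(nt-N,nt]$. The index $i\in[1,nt]$ that maximizes $|\xi_i|$ is large with limiting probability $1-\exp(-tu^{-\alpha})$. On these events, taking for $\sigma$ the sign of $\xi_i$, we find $k\le N$ with
$$M_n(t)\ge X_{i+k}/a_n\ge|\xi_i|+(z_2-\epsilon)/2.$$
Since $z_2/2=2^{1/\alpha}w$, and $u$ and $\epsilon$ are arbitrary, the proof is complete.
\end{proof}

\section{Moving averages with i.i.d.~innovations}\label{S:iid}

\begin{thm}\label{t:iid}
Let $(Z_i)$ be i.i.d.~and regularly varying with index $\alpha\in(0,2)$, and let $(\ref{e:standing})$ hold. Then $(q_n)$ is admissible if and only if $A_n\to0$. If $A_n\not\to0$, there are deterministic coefficients in $\mathcal A_{q_n}$ with $C_+=C_-=1$ for which $(\ref{e:main})$ fails in each coordinate.
\end{thm}

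\begin{proof}
Suppose $A_n\to0$. Then $q=o(n)$, because $A_n\ge(1-1/\ell)qG_n(1)$. Fix $\epsilon\in(0,1)$ and put $v=\epsilon/(10\ell)$. Since $A_n\ge qG_n(2/\ell)/\ell$, relation (\ref{e:potter}) gives $qG_n(v)=o(\ell)$. By (\ref{e:kar}),
$$q|\E\xi_1^{\le v}|\to0,\qquad q\E(\xi_1^{\le v})^2=o(1/\ell).$$
Bernstein's inequality yields, for large $n$ and all $b\in[-1,1]^{q+1}$,
$$\Pr\Big(\Big|\sum_{j=0}^qb_j(\xi_{k-j}^{\le v}-\E\xi_1^{\le v})\Big|>\epsilon\Big)\le2\exp\Big\{-\frac{\epsilon^2}{o(1/\ell)+4v\epsilon/3}\Big\}\le n^{-3}.$$
Conditioning on the coefficients and summing over at most $(n+1)(q+3)$ pairs $(k,b)$, we get $\Pr(\max_{b\in\mathcal B}T^v(b)>2\epsilon)\to0$.

The remaining values are bounded in absolute value. For $Y_i=|\xi_i|1_{\{v<|\xi_i|\le u\}}$ we have $q\E Y_1\le qG_n(v)/\ell+A_n\to0$. By Lemma~\ref{l:kolm}(i), $\max_{0\le k\le n}\sum_{j=0}^qY_{k-j}$ is negligible. This maximum bounds $T^u(b)-T^v(b)$ for every $b$. As $\epsilon$ is arbitrary, Proposition~\ref{p:red} shows that $(q_n)$ is admissible.

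Now suppose $A_n\not\to0$. It suffices to choose coefficients along a subsequence, and to use $(1,-1,1,0,\ldots,0)$ for the other $n$.

\emph{Case 1: $q_n\ge\gamma n$ along a subsequence, for some $\gamma>0$.} Choose $a$ with $\gamma a^{-\alpha}=2$, and then an integer $m\ge\gamma/(2\tau(a))$. Let $l=\floor{\gamma n/(2m)}$, put $C_{jl}=(-1)^j$ for $0\le j\le2m$, and let the other coefficients be zero. The variables $X_1,\ldots,X_l$ are i.i.d., with a law that does not depend on $n$, and $\Pr(X_1>x)\sim(m+p)\Fb(x)$. So along the subsequence
$$\liminf\Pr(M_n(\tau(a))\ge a)\ge1-\exp(-\gamma a^{-\alpha}/2)=1-e^{-1},$$
and Lemma~\ref{l:fail} applies.

\emph{Case 2: $q_n=o(n)$, and $A_n\ge A>0$ along a subsequence.} For $\alpha<1$, relation (\ref{e:potter}) gives $A_n\le Kq_n/n$, so here $\alpha\ge1$. Let
$$q_n'=\Big\lceil A\Big/\int_{1/\ell}^1G_n(x)\,dx\Big\rceil.$$
The integral tends to zero, so Theorem~\ref{t:crit} applies to the orders $q_n'$. Also $q_n'\le q_n$ along the subsequence. For the coin-tossing filter of order $q_n'$, part (ii) of that theorem gives
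$$\Pr\big(M_n(\tau(w))\ge w,\ C_+=C_-=1\big)\to1.$$
Fix a realization of the filter for which the conditional probability of this event is at least the unconditional one, and apply Lemma~\ref{l:fail}.
\end{proof}

\section{Moving averages with weakly dependent innovations}\label{S:dep}

Condition $D'$ controls only the second moment of the number of exceedances. It allows stretches of length $q$, occupying a fraction $q/n$ of the time, in which exceedances are $\sqrt{n/q}$ times as frequent as usual. The quantity $B_n$ is the normalized total size of the innovations in such a stretch.

\begin{thm}\label{t:dep}
Fix a regularly varying marginal law with index $\alpha\in(0,2)$ that satisfies $(\ref{e:standing})$.
\begin{itemize}
\item[(i)] If $B_n\to0$, then $(q_n)$ is admissible for every strictly stationary sequence with this marginal law that satisfies Condition~\ref{c:W}.
\item[(ii)] Suppose the law is symmetric and $B_n\not\to0$. Then there are a strictly stationary, absolutely regular sequence with this marginal law that satisfies Condition~\ref{c:W}, and deterministic coefficients in $\mathcal A_{q_n}$ with $C_+=C_-=1$, for which $(\ref{e:main})$ fails in each coordinate.
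\end{itemize}
\end{thm}

For part (i) we need a form of condition $D'$ that covers all levels and block lengths. Let $N_m(y)=\sum_{i=1}^m1_{\{|Z_i|>y\}}$.

\begin{lem}\label{l:D}
Under $(\ref{e:D})$, for every $\delta\in(0,1)$ there is $K_\delta$ such that
$$\|(N_m(y)-1)^+\|_2\le\sqrt{\delta m\Fb(y)}+K_\delta\,m\Fb(y),\qquad m\ge1,\ y>0.$$
\end{lem}

\begin{proof}
Choose $k$ such that $\nu\sum_{i=1}^{\floor{\nu/k}}\Pr(|Z_0|>a_\nu,|Z_i|>a_\nu)\le\delta/4$ for all large $\nu$. Given $y$, put $\nu=\lceil1/(2\Fb(y))\rceil$ and $l=\floor{\nu/k}+1$. As $y\to\infty$ we have $\Fb(a_\nu)\sim2\Fb(y)$. So there is $y_0$ such that, for $y\ge y_0$, we have $a_\nu\le y$ and
$$\frac1{2k}\le l\Fb(y)\le1,\qquad\sum_{i=1}^{l-1}\Pr(|Z_0|>y,|Z_i|>y)\le\frac\delta2\Fb(y).$$
For $m\le l$ this gives $\E[N_m(y)(N_m(y)-1)]\le\delta m\Fb(y)$, which implies the claim. It also gives $\|N_l(y)\|_2\le\sqrt2$. For $m>l$, cover $[1,m]$ by at most $2m/l$ blocks of length $l$ to get $\|N_m(y)\|_2\le4\sqrt2\,km\Fb(y)$. Finally, for $y<y_0$ use $N_m(y)\le m\le m\Fb(y)/\Fb(y_0)$.
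\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dep}]
(i) Since $B_n\ge\min\{q,\sqrt{nq}\,G_n(1)\}$, we have $q=o(n)$. Let $H_n$ be the set of $x\in(0,1)$ with $\sqrt{nq}\,G_n(x)\le q$. Bounding $N_q$ by $q$ outside $H_n$, we get
$$\sum_{i=1}^q|\xi_i^{\le u}|\le\int_0^uN_q(a_nx)\,dx\le u+B_n+W,\qquad W=\int_{H_n}(N_q(a_nx)-1)^+\,dx.$$
Minkowski's inequality, Lemma~\ref{l:D} and (\ref{e:potter}) give
$$\sqrt{n/q}\,\|W\|_2\le\sqrt\delta\int_0^1\sqrt{nG_n(x)}\,dx+K_\delta B_n\le K\sqrt\delta+K_\delta B_n,$$
with $K$ independent of $\delta$. Hence $(n/q)\E W^2\to0$.

Cover $[-q,n]$ by $O(n/q)$ consecutive blocks of length $q$. By stationarity and Markov's inequality, the largest of the corresponding copies of $W$ tends to zero in probability. Any $q+1$ consecutive indices lie in two blocks, so
\begin{equation}\label{e:unif}
\sup_{b\in[-1,1]^{q+1}}T^u(b)\le2u+2B_n+o_P(1).
\end{equation}
Proposition~\ref{p:red} now proves (i).

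(ii) If $q_n/n\not\to0$, take i.i.d.~innovations and use Theorem~\ref{t:iid}. So let $q_n=o(n)$. Rounding $q_n$ down to an even number changes $B_n$ by a factor of at most two. We may therefore assume that $q_n$ is even and that $B_n\ge3a>0$ along a subsequence $(n_k)$. Put $\tau=\tau(a)$, $\lambda=2/\tau$ and $v_k=\sqrt{q_{n_k}/n_k}$. Passing to a further subsequence, we arrange that
$$v_1\le\frac1{8\lambda},\qquad v_{k+1}\le\frac1{n_k}\le\frac{v_k}2.$$

\emph{Construction.} For $k\ge1$ let $f_k$ be the uniform density on $(1/n_k,v_k)$, and let $\pi_k=2\lambda v_k^2$. These intervals are disjoint and $\pi_kf_k\le4\lambda v_k\le1/2$. Hence there are a number $\pi_0\ge1/2$ and a probability density $f_0$ on $(0,1)$ with
\begin{equation}\label{e:mix}
\sum_{k\ge0}\pi_kf_k=1\quad\text{on }(0,1).
\end{equation}
Put $d_0=1$ and $d_k=2q_{n_k}$. Partition $\mathbb Z$ into blocks by a stationary renewal process in which a block has type $k$, and length $d_k$, with probability proportional to $\pi_k/d_k$. A given time then lies in a block of type $k$ with probability $\pi_k$. For $k\ge1$, such a block starts at a given time with probability $\pi_k/d_k=\lambda/n_k$.

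Given the blocks, let the variables $\zeta_i$ be independent, with density $f_k$ in blocks of type $k$. Put $|Z_i|=Q(\zeta_i)$, where $Q(v)=\inf\{y\ge0:\Fb(y)\le v\}$. Thus $|Z_i|>y$ if and only if $\zeta_i<\Fb(y)$. In blocks of type $0$, give $Z_i$ an independent symmetric sign. In all other blocks use the signs $+,-,\ldots,+,-$.

By (\ref{e:mix}), $\zeta_i$ is uniform on $(0,1)$. Since $d_k$ is even for $k\ge1$, $Z_i$ is symmetric, and so it has the prescribed law. The type of the current block and the position in it form a stationary, irreducible, aperiodic Markov chain with countably many states. Such a chain is absolutely regular (see~\cite{Br05}, Section 3). Each $Z_i$ is a function of the current state and of independent i.i.d.~noise, so $(Z_i)$ is absolutely regular, and in particular strongly mixing.

\emph{Condition $D'$.} A block starts at a given time with probability at least $\pi_0\ge1/2$. Conditioning on this event therefore at most doubles any probability. Let $i\ge1$ and $v\in(0,1]$. Decomposing according to the first block start after time $0$, and using the renewal property, we get
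$$\Pr(\zeta_0<v,\ \zeta_i<v,\ 0\text{ and }i\text{ lie in different blocks})\le2v^2.$$
The corresponding probability for a common block is at most $\sum_{k\ge1}\pi_k(\int_0^vf_k)^2$. Terms with $v\le1/n_k$ vanish. At most one term has $1/n_k<v<v_k$, and it is at most $\pi_k(2v/v_k)^2=8\lambda v^2$. The terms with $v_k\le v$ add up to at most $4\lambda v^2$. Hence
\begin{equation}\label{e:pair}
\Pr(|Z_0|>y,\ |Z_i|>y)\le(12\lambda+2)\Fb(y)^2,\qquad i\ge1,\ y>0,
\end{equation}
which implies (\ref{e:D}).

\emph{Small jumps.} Given the blocks, the variables $\xi_i^{\le u}$ are independent. Their conditional means vanish in blocks of type $0$. In any other block the means alternate in sign and have a common modulus, which is at most $u$. So their sum over any interval is at most $2u$ in modulus. Doob's inequality, applied conditionally, gives
\begin{equation}\label{e:doob}
\E\max_{m\le n}\Big|\sum_{i=1}^m\xi_i^{\le u}\Big|^2\le8u^2+8n\E(\xi_1^{\le u})^2.
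\end{equation}
With (\ref{e:kar}) and symmetry, this proves (\ref{e:small}). Thus Condition~\ref{c:W} holds.

\emph{Failure of convergence.} Take $C_j=(-1)^j$ for $0\le j\le q$, and let $n=n_k$. If a block of type $k$ starts at time $i$, then
$$X_{i+q}/a_n=|\xi_i|+\cdots+|\xi_{i+q}|.$$
Given the blocks, this is a sum of $q+1$ independent copies of a variable $Y$ with $\Pr(Y>x)\ge(\min\{v_k,G_n(x)\}-1/n)/v_k$. Since $q/v_k=\sqrt{nq}$, for fixed $u\in(0,1)$ we obtain
$$q\E(Y\wedge u)\ge B_n-\sqrt{nq}\,G_n(u)-v_k\ge3a-o(1).$$
The variance of a sum of independent copies of $Y\wedge u$ is at most $u$ times its mean. As $u$ is arbitrary, Chebyshev's inequality shows that $X_{i+q}/a_n\ge a$ with conditional probability tending to one.

Let $\nu_k$ be the number of blocks of type $k$ that start in $[1,\tau n_k/2]$. Then $\E\nu_k\to\lambda\tau/2=1$. The renewal property and the doubling bound above give $\E[\nu_k(\nu_k-1)]\le2(\E\nu_k)^2$. By the Cauchy--Schwarz inequality, $\liminf_k\Pr(\nu_k\ge1)\ge1/3$. Using the first such block, and $q=o(n)$, we conclude that
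$$\liminf_{k\to\infty}\Pr(M_{n_k}(\tau)\ge a)\ge1/3.$$
Lemma~\ref{l:fail} completes the proof.
\end{proof}

\begin{rem}
Two natural strengthenings of Condition~\ref{c:W} do not improve the threshold. The innovations in part (ii) satisfy (\ref{e:pair}) at every lag. By (\ref{e:doob}) with $u=1$, they also satisfy, with exponent $2$, the maximal moment condition used for infinite order filters in Theorem 5.1 of~\cite{Kr22}. In the other direction, (\ref{e:unif}) uses no dependence assumption except $D'$, and it holds for all filters simultaneously.
\end{rem}

\begin{rem}
For $\alpha<1$ both criteria reduce to $q_n=o(n)$, so Theorem~\ref{t:iid} makes symmetry unnecessary in part (ii). For $\alpha=1$ symmetry is part of (\ref{e:standing}). We do not claim that the condition $B_n\to0$ is optimal for asymmetric laws with $\alpha>1$.
\end{rem}

\end{document}
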